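\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Unbiased Entropy Estimation at the Minimax Rate\\ with a Random Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of removing all bias from Shannon entropy estimation when the sample size is random with expectation at most $n$. For every alphabet size $S\ge2$ and every $n\ge1$, the smallest worst-case variance of an exactly unbiased estimator is of order $\min\{\rho,\rho^2\}+(\ln S)^2/n$, where $\rho=S/(n\ln S)$. For $n\ge S/\ln S$ this matches the minimax mean squared error of all estimators based on $n$ observations, so unbiasedness costs at most a constant factor. The bound is attained by a sequential jackknife that does not know $S$ and is unbiased for every discrete distribution of finite entropy. Its stopping rule looks at the data, and we show that this is necessary for adapting to all $S$. On infinite alphabets with sorted probabilities bounded by $\Lambda_i>0$, where $\Lambda_1=1$ and $i^{3/2}\Lambda_i$ is nonincreasing, unbiased estimation with bounded variance and bounded expected sample size is possible if and only if $\sum_i\sqrt{\Lambda_i/\ln(e/\Lambda_i)}<\infty$.
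\end{abstract}

\section{Introduction}

Bias is the main obstacle to estimating a nonlinear functional of a distribution on a large alphabet. The standard example is the Shannon entropy
\begin{align}
H(P)=\sum_i f(p_i),\qquad f(p)=-p\ln p,
\end{align}
estimated from $n$ i.i.d.\ observations. On an alphabet of size $S$, the bias of the plug-in estimator forces $n\gg S$~\cite{Paninski}, although consistent estimation is possible as soon as $n\gg S/\ln S$~\cite{VV}. For $n\gtrsim S/\ln S$ the minimax mean squared error is~\cite{WY,JVHW}
\begin{align}\label{eq.minimax}
R^*(S,n)\asymp\Big(\frac{S}{n\ln S}\Big)^2+\frac{\ln^2S}{n},
\end{align}
and the first term is the squared bias of the known optimal estimators.

Jiao and Han~\cite{JH} studied how much bias the general correction methods can remove. They showed that a jackknife of fixed order with bounded coefficients, or a fixed number of bootstrap iterations, leaves the worst-case bias per symbol at order $1/n$. Iterating the bootstrap forever leads to Lagrange interpolation, not to an unbiased estimator. Following~\cite{Paninski}, they also observed that best polynomial approximation of full degree gives a much smaller bias but ruins the variance. At a fixed sample size some bias must remain, because every expectation is a polynomial in $P$. This paper asks whether the conflict between bias and variance survives when only the \emph{expected} sample size is limited.

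Unbiased estimators do exist in that setting. Montgomery-Smith and Sch\"urmann~\cite{MS} wait until the first symbol recurs and report a harmonic number of the waiting time. This takes $S+1$ observations on average, and the variance is bounded away from zero at the uniform distribution, so averaging copies again requires $n\gg S$. Poisson sample sizes are used to obtain unbiased estimators of entropy-type functionals in~\cite{KFW}. To our knowledge, no unbiased estimator has been shown to be consistent with $o(S)$ observations on average.

To see what is involved, consider the randomized telescoping of McLeish~\cite{McLeish} and Rhee and Glynn~\cite{RG}, in the form given by Blanchet, Glynn and Pei~\cite{BGP}. Let $\Delta_0$ be an estimator computed from $n$ observations. For $j\ge1$, let $\Delta_j$ be the estimator on a fresh sample of size $2^jn$ minus its average over the two halves of that sample. This is Quenouille's half-sample jackknife correction~\cite{Quenouille}. If $\xi$ is uniform on $(0,1)$ and $1=Q_0\ge Q_1\ge\cdots>0$, then
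\begin{align}\label{eq.telescope}
\sum_{j\ge0}\frac{\one\{\xi\le Q_j\}}{Q_j}\,\Delta_j
\end{align}
formally has expectation $H(P)$. For the plug-in estimator, $\Delta_j$ has size $S/(2^jn)$, and the choice $Q_j=2^{-3j/2}$ suggests a variance of $S^2/n^2$. The squared bias has merely become variance. To reach~\eqref{eq.minimax} one needs a base estimator of optimal bias whose first order fluctuations still cancel in $\Delta_j$. A harder problem appears when $n\ll S/\ln S$. The corrections then need not decay until $2^jn\approx S/\ln S$, and a constant fraction of the budget has to be spent at that level, whose location is unknown if $S$ is.

\begin{definition}[Sequential estimator]
Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$ on $\{1,2,\ldots\}$, and let $\xi$ be an independent uniform variable. A sequential estimator is a pair $(N,T)$, where $N\ge0$ is a stopping time of the filtration $\sigma(\xi,X_1,\ldots,X_k)$ and $T$ is a function of $(\xi,X_1,\ldots,X_N)$. It is unbiased on a class $\mathcal P$ if, for all $P\in\mathcal P$, we have $N<\infty$ almost surely, $\EE_P|T|<\infty$ and $\EE_PT=H(P)$. We put
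\begin{align}
V^*(\mathcal P,n)=\inf\ \sup_{P\in\mathcal P}\Var_P(T),
\end{align}
where the infimum is over the estimators that are unbiased on $\mathcal P$ and satisfy $\sup_{P\in\mathcal P}\EE_PN\le n$.
\end{definition}

\emph{Notation:} $\cM_S$ is the set of distributions on $\{1,\ldots,S\}$, and $\sigma^2(P)=\Var_P(\ln p_{X_1})$. Sums over symbols run over the atoms of $P$. We write $a\lesssim b$ if $a\le Cb$ with a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Further, $a\wedge b=\min\{a,b\}$, $(m)_k=m(m-1)\cdots(m-k+1)$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\subsection{Finite alphabets}

Our first result determines the minimax variance for all alphabet sizes and budgets.

\begin{theorem}\label{thm.minimax}
Let $S\ge2$, $n\ge1$ and $\rho=S/(n\ln S)$. Then
\begin{align}\label{eq.main}
V^*(\cM_S,n)\asymp\min\{\rho,\rho^2\}+\frac{\ln^2S}{n}.
\end{align}
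For each $n$, one estimator attains the upper bound for all $S$ simultaneously. It satisfies $\EE_PN\le n$ for every $P$, and it is unbiased whenever $H(P)<\infty$.
\end{theorem}

For $\rho\le1$, the right side of~\eqref{eq.main} is~\eqref{eq.minimax}. Thus, wherever entropy can be estimated consistently, its bias can be removed entirely with no loss in the minimax rate.

For $\rho>1$ the exponent of $\rho$ drops from two to one. At $n=1$ we obtain an unbiased estimator that reads at most one observation on average and has variance $O(S/\ln S)$. The plain average of $k$ independent copies is consistent once $k\gg S/\ln S$. The optimal sample complexity can therefore be reached by workers who never pool their data and report one number each.

\subsection{Unknown alphabet size}

The upper bound comes from the following more precise statement.

\begin{theorem}\label{thm.upper}
Let $n\ge24$ be an integer and $0<\eps\le1$. The estimator of Construction~\ref{con.main}, which depends only on $n$ and $\eps$, has the following properties.
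\begin{enumerate}
\item For every $P$, $\EE_PN\le(1+\eps)n$ and $\PP_P(N=n)\ge1-\eps$.
\item It is unbiased for every $P$ with $H(P)<\infty$.
\item If $P$ has at most $S\ge2$ atoms, then, with a universal constant $C$,
\begin{align}\label{eq.upper}
\Var_P(T)\le(1+\eps)\frac{\sigma^2(P)}{n}+\frac C\eps\min\Big\{\frac{S^2}{(n\ln n)^2}+n^{-5/4},\ \frac{S}{n\ln S}\Big\}.
\end{align}
\end{enumerate}
\end{theorem}

If $S=o(\sqrt n\ln n)$ and $\eps\to0$ slowly, the last term is $o(1/n)$. The variance is then at most the Cram\'er--Rao value $\sigma^2(P)/n$ to first order.

In our construction the probabilities $Q_j$ of~\eqref{eq.telescope} depend on the data. This cannot be avoided.

\begin{theorem}\label{thm.oblivious}
Suppose $(N,T)$ is unbiased on every $\cM_S$, and $N$ is a function of $\xi$ alone with $\EE N<\infty$. Then
\begin{align}
\lim_{S\to\infty}\frac{\ln S}{S}\sup_{P\in\cM_S}\Var_P(T)=\infty.
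\end{align}
\end{theorem}

\subsection{Infinite alphabets}

Let $\cM(\Lambda)$ be the set of distributions whose $i$-th largest probability is at most $\Lambda_i$ for every $i$.

\begin{theorem}\label{thm.infinite}
Suppose $\Lambda_1=1$, $\Lambda_i>0$, and $i^{3/2}\Lambda_i$ is nonincreasing. Then, for every $n\ge1$,
\begin{align}\label{eq.series}
V^*(\cM(\Lambda),n)<\infty\quad\Longleftrightarrow\quad\sum_{i\ge1}\sqrt{\frac{\Lambda_i}{\ln(e/\Lambda_i)}}<\infty.
\end{align}
\end{theorem}

For $\Lambda_i=i^{-2}(\ln(ei))^{-\alpha}$ with $\alpha\ge0$, the condition is $\alpha>1$. Already for $\alpha=0$ there is a fixed sample estimator with mean squared error at most $\sigma^2(P)/n+o(1/n)$ uniformly (Remark~\ref{rem.gap}). Hence a bias that is asymptotically negligible need not be removable.

\begin{remark}[Relation to earlier work]
The scheme~\eqref{eq.telescope} is taken from~\cite{McLeish,RG,BGP}. Vihola~\cite{Vihola} showed that in regular multilevel problems it can be asymptotically as efficient as its biased counterpart. Survival probabilities that depend on earlier draws are known as Russian roulette~\cite{Lyne}. Our base estimator combines the polynomials of Zhang~\cite{Zhang} at several degrees. The gain of a logarithm by Chebyshev-type polynomials goes back to~\cite{WY,JVHW}, and related extrapolations in the sample size appear in~\cite{HO,Stream}. The priors in our lower bounds are those of Wu and Yang~\cite{WY}.

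The new ingredients are a stopping rule driven by collisions among rare symbols, a prediction of the remaining bias whose errors are summed by Hardy's inequality, and lower bounds that weigh the variance against the tail of $N$. Numerical constants are chosen to keep the proofs short, and we make no claim about practical performance.
\end{remark}

Section~\ref{sec.upper} constructs the estimator and proves Theorem~\ref{thm.upper}. Section~\ref{sec.lower} proves the other three theorems. Appendix~\ref{app.aux} states auxiliary lemmas. The lemmas of the main text are proved in Appendix~\ref{app.main}, and the remaining auxiliary lemma in Appendix~\ref{app.auxproof}.

\section{Sequential jackknife bias correction}\label{sec.upper}

\subsection{The estimator}

Let $g$ be a polynomial of degree at most $m$ with $g(0)=0$. Write $\UU_m[g]$ for the $U$-statistic that estimates $\sum_ig(p_i)$ from $m$ observations. It replaces each $p_i^k$ by $(Y_i)_k/(m)_k$, where $Y_i$ is the count of symbol $i$.

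Fix $m\ge24$, and put $D=\lceil(\ln m)/110\rceil$ and $d=\lfloor m/(24D)\rfloor\ge1$. Let $\Phi$ be the polynomial of degree $D-1$ given by the Fej\'er kernel, $\Phi(\cos^2\theta)=\sin^2(D\theta)/(D^2\sin^2\theta)$. With $y=(1-p)^d$, define
\begin{align}
\kappa(p)=\big(y\,\Phi(y)\big)^3=\sum_{l=3}^{3D}C_l(1-p)^{ld},\qquad r(p)=\int_p^1\frac{\kappa(t)}{t}\,dt.
\end{align}
Since $\sum_lC_l=\kappa(0)=1$, the function $\tilde f(p)=f(p)-p\,r(p)$ is a polynomial:
\begin{align}
\tilde f=\sum_lC_l\,\phi_{ld},\qquad\phi_k(p)=p\int_p^1\frac{1-(1-t)^k}{t}\,dt=p\sum_{l=1}^k\frac{(1-p)^l}{l}.
\end{align}
Our base estimator is $\hat H=\UU_m[\tilde f]$. Its bias is $b=H(P)-\EE_P\hat H=\sum_ip_ir(p_i)$.

Let $m_j=2^jn$. A subscript $j$ on a quantity that depends on $m$ means that $m=m_j$.

\begin{lemma}\label{lem.kernel}
We have $\sum_l|C_l|\lesssim m^{1/16}$. There is a universal $c_1>0$ such that, with $M=c_1m\ln m$ and $\omega(p)=1\wedge(Mp)^{-2}$, the following hold for $0<p\le1$ and $j\ge1$:
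\begin{gather}
0\le\kappa(p)\le(1+Mp)^{-3},\qquad1-\kappa(p)\lesssim Mp,\label{eq.k1}\\
\max\{\kappa(p),r(p)\}\le\ln\Big(1+\frac1{Mp}\Big),\qquad\Big|r(p)-\kappa(p)\ln\Big(1+\frac1{Mp}\Big)\Big|\lesssim\omega(p),\label{eq.k2}\\
|\kappa_j(p)-\kappa_{j-1}(p)|\lesssim M_jp\wedge(M_jp)^{-3},\qquad|r_j(p)-r_{j-1}(p)|\lesssim\omega_j(p).\label{eq.k3}
\end{gather}
\end{lemma}

We use repeatedly that $2\le M_{j+1}/M_j\le4$. The function $\kappa$ is a soft indicator of the symbols with $p_i\lesssim1/M$, which are too rare to be resolved by $m$ observations. Their mass and their normalized collision probability are
\begin{align}
u=\sum_ip_i\kappa(p_i),\qquad v=M\sum_ip_i^2\kappa(p_i).
\end{align}
Both lie in $[0,1]$. Let $\hat u$ and $\hat v$ be $\UU_m[p\kappa]$ and $\UU_m[Mp^2\kappa]$, clipped to $[0,1]$.

\begin{construction}[Sequential jackknife]\label{con.main}
Divide the observations into consecutive blocks of sizes $m_0,m_1,\ldots$.
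\begin{enumerate}
\item Let $\Delta_0$ be $\hat H_0$ on block $0$. For $j\ge1$, let $\Delta_j$ be $\hat H_j$ on block $j$ minus the average of $\hat H_{j-1}$ over the two halves of block $j$.
\item Compute $\hat u_j,\hat v_j$ from block $j$, and set
\begin{align}\label{eq.wa}
\hat w_j=2^{-j/16}+\sum_{l=0}^j\frac{M_l}{M_j}\hat v_l,\qquad\hat a_j=\hat u_j\ln\Big(1+\frac{\hat u_j}{\hat w_j}\Big),\qquad\hat a_{-1}=0.
\end{align}
\item Let $Q_0=1$ and $Q_{j+1}=Q_j\wedge(c_0\eps2^{-j}\hat w_j)$, where $c_0\in(0,1/3]$ is a small universal constant.
\item Read block $j$ only if $\xi\le Q_j$, and report
\begin{align}\label{eq.T}
T=\sum_{j\ge0}\frac{\one\{\xi\le Q_j\}}{Q_j}\,(\Delta_j+\hat a_j-\hat a_{j-1}).
\end{align}
\end{enumerate}
\end{construction}

The share of the budget spent on block $j+1$ is governed by $\hat w_j$. Each symbol contributes to these weights mainly near its own scale, so the shares are summable for every $P$. The term $\hat a_j$ predicts the remaining bias $b_j$ as though all unresolved symbols had the same probability.

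\subsection{Theorem~\ref{thm.upper}}

The proof uses four lemmas. The first bounds the noise in each block in terms of
\begin{align}
\tau^2=m^{-7/4}\sum_i(mp_i\wedge1)\le m^{-3/4}.
\end{align}

\begin{lemma}\label{lem.noise}
For every $P$ we have $\|\hat u-u\|_2+\|\hat v-v\|_2\lesssim\tau$, and $\Var(\Delta_j)\lesssim\tau_j^2$ for $j\ge1$. If $\sigma(P)<\infty$, then
\begin{align}\label{eq.base}
\sqrt{\Var(\hat H)}\le\frac{\sigma(P)}{\sqrt m}+C\tau+\Big(\frac1m\sum_ip_i\ln^2\Big(1+\frac1{Mp_i}\Big)\Big)^{1/2}.
\end{align}
\end{lemma}

The second analyzes~\eqref{eq.T} for general $Q_j$ and $\hat a_j$.

\begin{lemma}\label{lem.telescope}
Let $H(P)<\infty$. Let $1/Q_{j+1}$ and $\hat a_j$ be bounded functions of blocks $0,\ldots,j$, with $1=Q_0\ge Q_1\ge\cdots\to0$ and $\hat a_{-1}=0$. If $\sum_j\EE|\hat a_j-\hat a_{j-1}|<\infty$ and $\EE\hat a_j\to0$, then~\eqref{eq.T} is unbiased and
\begin{align}\label{eq.var}
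\Var(T)\le\sum_{j\ge0}\Var(\Delta_j)\,\EE\frac1{Q_j}+\sum_{j\ge0}\EE\Big[(b_j-\hat a_j)^2\Big(\frac1{Q_{j+1}}-\frac1{Q_j}\Big)\Big].
\end{align}
\end{lemma}

Let $w_j,a_j$ be defined by~\eqref{eq.wa} with all hats removed. Introduce the decreasing sequence
\begin{align}
\gamma_j=\frac{2^{-j/16}}{M_j}+\sum_ip_i^2\,\omega_j(p_i).
\end{align}

\begin{lemma}\label{lem.weights}
For every $P$ we have $w_j\asymp M_j\gamma_j$, $\sum_jw_j\lesssim1$, $\|\hat w_j-w_j\|_2\lesssim\tau_j$ and $\|\hat a_j-a_j\|_2\lesssim2^{j/16}\tau_j$. If $H(P)<\infty$, then $\sum_j|a_j-a_{j-1}|<\infty$ and $a_j\to0$.
\end{lemma}

The last lemma is the key to adaptation. It bounds the prediction errors at all levels by a single function of $\gamma_j$.

\begin{lemma}\label{lem.hardy}
Let $P$ have at most $S$ atoms. There is a nondecreasing function $\Gamma\ge0$ on $(0,\infty)$, depending on $P$, such that for all $j$
\begin{align}
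|b_j-a_j|\le\beta_j:=\ln\Big(1+\frac S{M_j}\Big)\wedge\Gamma(\gamma_j),\qquad\text{and}\qquad\int_0^\infty\frac{\Gamma(t)^2}{t^2}\,dt\lesssim S.
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Since $2^{-j/16}\le\hat w_j\le3$, we always have
\begin{align}\label{eq.Q}
c_0\eps\,2^{-17j/16}\le Q_{j+1}\le\eps\,2^{-j}.
\end{align}
In particular $\PP(N>n)\le\eps$. By Lemma~\ref{lem.weights}, $\sum_j\EE\hat w_j\lesssim\sum_j(w_j+\tau_j)\lesssim1$. Hence, for $c_0$ small enough,
\begin{align}
\EE N=\sum_jm_j\,\EE Q_j\le n+2c_0\eps n\sum_j\EE\hat w_j\le(1+\eps)n.
\end{align}
This proves the first statement. The second follows from Lemmas~\ref{lem.telescope} and~\ref{lem.weights}, because $\sum_j2^{j/16}\tau_j<\infty$.

Now let $P$ have at most $S$ atoms. Then $\tau_j^2\le m_j^{-7/4}(m_j\wedge S)$, and
\begin{align}\label{eq.Theta}
\sum_j2^{19j/16}\tau_j^2\lesssim\Theta:=Sn^{-7/4}\wedge\frac{\sqrt S}{n}.
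\end{align}
The first bound is a geometric series. For the second, the sum is at most $n^{-1}\sum_jm_j^{-9/16}(m_j\wedge S)\lesssim S^{7/16}/n$. Since $\ln^2(1+x)\lesssim x\wedge x^{1/3}$ and $\sum_ip_i^{2/3}\le S^{1/3}$, the square of the last term in~\eqref{eq.base} at $m=n$ is also $O(\Theta)$.

Put $\lambda_j=\EE[1/Q_j]$. In~\eqref{eq.var}, use $(b_j-\hat a_j)^2\le2\beta_j^2+2(\hat a_j-a_j)^2$, and bound the noise terms by Lemmas~\ref{lem.noise} and~\ref{lem.weights} together with~\eqref{eq.Q} and~\eqref{eq.Theta}. This gives
\begin{align}
\Var(T)\le(1+\eps)\frac{\sigma^2(P)}{n}+\frac{C\Theta}{\eps}+2\Sigma,\qquad\Sigma=\sum_j\beta_j^2(\lambda_{j+1}-\lambda_j).
\end{align}
As $2Sn^{-7/4}\le S^2n^{-9/4}+n^{-5/4}$, the quantity $\Theta$ is dominated by both entries of the minimum in~\eqref{eq.upper}. It remains to bound $\Sigma$ in two ways.

First, $\beta_j\le S/M_j$ and~\eqref{eq.Q} give
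\begin{align}
\Sigma\lesssim\frac1\eps\sum_j2^{17j/16}\frac{S^2}{M_j^2}\lesssim\frac{S^2}{\eps(n\ln n)^2}.
\end{align}

For the second bound, the definition of $Q_{j+1}$ implies
\begin{align}
c_0\eps\Big(\frac1{Q_{j+1}}-1\Big)\le\max_{l\le j}\frac{2^l}{\hat w_l}\le2\max_{l\le j}\frac{2^l}{w_l}+\sum_l2^{17l/16}\,\one\{\hat w_l<w_l/2\}.
\end{align}
Chebyshev's inequality gives $\PP(\hat w_l<w_l/2)\lesssim2^{2l/16}\tau_l^2$, so the last sum has expectation $O(\sqrt S/n)$ by~\eqref{eq.Theta}. If $m_l\le S^{1/4}$, then $2^l/w_l\le2^{17l/16}\le\sqrt S/n$. If $m_l>S^{1/4}$ and $l\le j$, then $2^l/w_l\asymp2^l/(M_l\gamma_l)\lesssim1/(n\gamma_j\ln S)$. Therefore
\begin{align}
\lambda_{j+1}-\lambda_0\le\bar\lambda_j:=\frac{C}{\eps n}\Big(\sqrt S+\frac1{\gamma_j\ln S}\Big).
\end{align}
The sequence $\beta_j$ is nonincreasing. Summation by parts, with $\bar\lambda_{-1}=0$ and $\gamma_{-1}=\infty$, now yields
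\begin{align}
\Sigma\le\sum_j\beta_j^2(\bar\lambda_j-\bar\lambda_{j-1})
&\lesssim\frac1{\eps n}\Big(\sqrt S\,\beta_0^2+\frac1{\ln S}\sum_j\Gamma(\gamma_j)^2\int_{\gamma_j}^{\gamma_{j-1}}\frac{dt}{t^2}\Big)\\
&\lesssim\frac1{\eps n}\Big(\sqrt S\ln^2S+\frac1{\ln S}\int_0^\infty\frac{\Gamma(t)^2}{t^2}\,dt\Big)\lesssim\frac{S}{\eps n\ln S},
\end{align}
where we used the monotonicity of $\Gamma$ and then Lemma~\ref{lem.hardy}.
\end{proof}

\section{Minimax variance}\label{sec.lower}

For a summable vector $x$ with entries in $[0,1]$, put $|x|=\sum_ix_i$, $F(x)=\sum_if(x_i)$ and $P_x=(1,x_1,x_2,\ldots)/(1+|x|)$. Then
\begin{align}\label{eq.Hx}
H(P_x)=\frac{F(x)}{1+|x|}+\ln(1+|x|).
\end{align}
Run independent Poisson processes with rates $1,x_1,x_2,\ldots$. The labels of the successive arrivals are i.i.d.\ with law $P_x$ and are independent of the arrival times. Feed them to a sequential estimator, and let $\zeta$ be the time of the $N$-th arrival. Then $\EE\zeta\le\EE N$.

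\begin{lemma}\label{lem.twopriors}
Consider two priors on $x$, with joint expectations $\EE_0,\EE_1$. Suppose $T$ is unbiased at almost every $P_x$ and square integrable under both. If the two laws of the processes on $[0,t]$ are within total variation distance $\theta$, then for every constant $g$
\begin{align}
|\EE_1H(P_x)-\EE_0H(P_x)|\le\sum_{h=0}^1\EE_h\big[|T-g|\,\one\{\zeta>t\}\big]+\Big(2\theta\sum_{h=0}^1\EE_h(T-g)^2\Big)^{1/2}.
\end{align}
\end{lemma}

\begin{lemma}\label{lem.priors}
Let $K$ be a sufficiently large integer, $K^{-4}\le z\le K^{-1}$, $\mu=Kz$ and $c_2=10^{-4}$. There are priors $\pi_0,\pi_1$ on $[0,1]^K$ and a number $F_0\in[0,4\ln K]$ with the following properties.
\begin{enumerate}
\item Almost surely under $\pi_h$, both $\big||x|-\mu\big|$ and $|F(x)-F_0-h\mu/3|$ are at most $K^{-1/4}\mu$.
\item The two laws of the $K$ Poisson processes up to time $c_2/(z\ln K)$ are within total variation distance $K^{-10}$.
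\end{enumerate}
\end{lemma}

\subsection{Theorem~\ref{thm.minimax}}

The two lemmas show that a small variance forces a heavy tail on $N$.

\begin{lemma}\label{lem.tail}
There are universal constants $S_0$ and $c_3>0$ such that the following holds. Let $S\ge S_0$, $S/\ln S\le m\le S^2$ and $\delta=S/(m\ln S)$. If $(N,T)$ is unbiased on $\cM_S$ with variance at most $V\le S^2$, then
\begin{align}
\sup_{P\in\cM_S}\PP_P(N>m)\ge\frac{c_3\delta^2}{V+\delta^2}.
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.minimax}]
We begin with the upper bound. For $n\ge48$, apply Theorem~\ref{thm.upper} with first block size $\lfloor n/2\rfloor$ and $\eps=1$. We have $\sigma^2(P)\le\sum_ip_i\ln^2p_i\lesssim\ln^2S$, and $\ln n\gtrsim\ln S$ when $\rho\le1$. So~\eqref{eq.upper} gives the claim. For $n<48$, run the estimator for budget $48$ with probability $n/48$ and multiply it by $48/n$; otherwise report zero. The second moment is $O(S/\ln S)$, and in this range $S/\ln S\asymp\min\{\rho,\rho^2\}$.

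For the lower bound, let $(N,T)$ be unbiased on $\cM_S$ with $\EE_PN\le n$ and $\Var_P(T)\le V$. By Wald's identity, the KL divergence between the laws of the stopped data under $P$ and $P'$ is at most $n\,\mathrm{KL}(P\|P')$. It dominates the squared Hellinger distance. With $g=H(P')-H(P)$, the Cauchy--Schwarz inequality therefore gives
\begin{align}
g^2\le n\,\mathrm{KL}(P\|P')\,(4V+2g^2).
\end{align}
Let $P^{(t)}$ give mass $1-t$ to one symbol and $t/(S-1)$ to each of the others. Take $P=P^{(1/3)}$ and $P'=P^{(1/3+s)}$, and let $s\to0$. Then $g/s\to\ln(2S-2)$ and $\mathrm{KL}(P\|P')/s^2\to9/4$, so
\begin{align}\label{eq.CR}
V\ge\frac{\ln^2S}{9n}.
\end{align}

Put $m=\max\{2n/c_3,\,S/\ln S\}$. If $S<S_0$ or $m>S^2$, then $\min\{\rho,\rho^2\}\lesssim1/n$ and~\eqref{eq.CR} suffices. If $V>S^2$ there is nothing more to prove. Otherwise Lemma~\ref{lem.tail} and $\PP_P(N>m)\le n/m\le c_3/2$ give
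\begin{align}
V\ge\frac{c_3\delta^2m}{2n}.
\end{align}
The right side is of order $\rho^2$ if $m=2n/c_3$, and of order $\rho$ if $m=S/\ln S$.
\end{proof}

\subsection{Theorem~\ref{thm.oblivious}}

\begin{proof}[Proof of Theorem~\ref{thm.oblivious}]
Let $V_S=\sup_{P\in\cM_S}\Var_P(T)$. The law of $N$ does not depend on $P$. For $S\ge S_0$, Lemma~\ref{lem.tail} shows that either $V_S>S^2$ or $\PP(N>S/\ln S)\ge c_3/(1+V_S)$. Summing over $S=2^k\ge S_0$,
\begin{align}
\sum_S\frac{S}{(1+V_S)\ln S}\lesssim1+\sum_S\frac S{\ln S}\,\PP\Big(N>\frac S{\ln S}\Big)\lesssim1+\EE N<\infty.
\end{align}
Hence $V_S\ln S/S\to\infty$ along powers of two. The full limit follows because $V_S$ is nondecreasing.
\end{proof}

\subsection{Theorem~\ref{thm.infinite}}

For necessity, we place an independent copy of the priors of Lemma~\ref{lem.priors} at every scale, so that one distribution makes demands on all levels of the budget at once.

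\begin{proof}[Proof of Theorem~\ref{thm.infinite}]
Since $\Lambda_i\le i^{-3/2}$ and $f(p)\lesssim p^{3/4}$, the entropy is bounded on $\cM(\Lambda)$.

Suppose first that the series converges. Take $m_j=24\cdot2^j$ and $B_j=\sum_i\Lambda_i\ln(1+1/(M_j\Lambda_i))$. The function $p\ln(1+1/(Mp))$ increases in $p$, so $b_j\le B_j$ on $\cM(\Lambda)$. For $0<p\le1$,
\begin{align}
\sum_j\sqrt{m_j}\,\ln\Big(1+\frac1{M_jp}\Big)\lesssim\frac1{\sqrt{p\ln(e/p)}}.
\end{align}
Indeed, the first $j$ with $M_jp\ge1$ has $m_j\lesssim1/(p\ln(e/p))$, and the terms decay geometrically on both sides of it. Thus $\sum_j\sqrt{m_j}B_j<\infty$. Moreover $\sum_i\Lambda_i^{2/3}<\infty$ and $\tau_j^2\le m_j^{-13/12}\sum_i\Lambda_i^{2/3}$.

Apply Lemma~\ref{lem.telescope} with $\hat a_j=0$ and
\begin{align}
Q_{j+1}=1\wedge\big(B_jm_j^{-1/2}+m_j^{-25/24}\big).
\end{align}
The series $\sum_jm_jQ_j$, $\sum_j\tau_j^2/Q_j$ and $\sum_jB_j^2/Q_{j+1}$ are bounded uniformly on $\cM(\Lambda)$, and $\Delta_0$ is a bounded statistic. We obtain an unbiased estimator with bounded second moment and bounded expected sample size. Running it with a small probability and rescaling meets any budget $n$.

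Conversely, let $(N,T)$ be unbiased on $\cM(\Lambda)$ with bounded variance and $\EE_PN\le n$. Put $\ell_k=\Lambda_{2^{k+2}}$ and $\mathcal K=\{k\ge k_0:\ell_k\ge8^{-k}\}$, where $k_0$ is large. For $k\in\mathcal K$, apply Lemma~\ref{lem.priors} with $K=2^k$ and $z=\ell_k/8$. The corresponding mass and time are
\begin{align}
\mu_k=\frac{2^k\ell_k}{8},\qquad t_k=\frac{8c_2}{k\ell_k\ln2}.
\end{align}
Independently for each $k\in\mathcal K$, draw a fair bit $h_k$ and then a group of $2^k$ coordinates from $\pi_{h_k}$. Let $x$ be the concatenation of the groups. Group $k$ has sum at most $2\mu_k\lesssim2^{-k/2}$, so $|x|\le\Lambda_8$ if $k_0$ is large.

We claim that $P_x\in\cM(\Lambda)$. The constraints with $i<8$ hold because $|x|\le\Lambda_8$. Fix $i\ge8$. The groups with $2^{k+2}<i$ contain fewer than $i/2$ coordinates in total. In a group with $2^{k+2}\ge i$, the number of coordinates above $\Lambda_i$ is at most
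\begin{align}
\frac{2\mu_k}{\Lambda_i}\le\frac{2^k}{4}\Big(\frac i{2^{k+2}}\Big)^{3/2}=\frac i{16}\Big(\frac i{2^{k+2}}\Big)^{1/2}.
\end{align}
These bounds sum to less than $i/4$. So fewer than $1+3i/4<i$ probabilities of $P_x$ exceed $\Lambda_i$, which proves the claim.

Now $F(x)\lesssim1$ and $|x|\le1$. By~\eqref{eq.Hx}, replacing group $k$ drawn from $\pi_0$ by one drawn from $\pi_1$ raises $H(P_x)$ by at least $\mu_k/6-O(2^{-k/4}\mu_k)\ge\mu_k/7$. Apply Lemma~\ref{lem.twopriors}, with $g=0$, to the two conditional priors given $h_k$. With $\EE$ denoting expectation under the full prior, we get
\begin{align}
\mu_k\lesssim\EE\big[|T|\,\one\{\zeta>t_k\}\big]+2^{-5k}\sqrt{\EE T^2}.
\end{align}
We have $t_k\lesssim8^k$ on $\mathcal K$, and $t_{k+1}\ge2t_k$ because $\ell_{k+1}\le2^{-3/2}\ell_k$. Multiplying by $\sqrt{t_k}$ and summing gives
\begin{align}
\sum_{k\in\mathcal K}2^k\sqrt{\frac{\ell_k}{k}}\asymp\sum_{k\in\mathcal K}\mu_k\sqrt{t_k}\lesssim\EE\big[|T|\sqrt\zeta\,\big]+\sqrt{\EE T^2}\le(1+\sqrt n)\sqrt{\EE T^2}<\infty.
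\end{align}
A term with $k\ge k_0$ outside $\mathcal K$ is at most $2^{-k/2}$. Since $\ln(e/\ell_k)\gtrsim k$, Cauchy's condensation test shows that the series in~\eqref{eq.series} converges.
\end{proof}

\begin{remark}\label{rem.gap}
For $\Lambda_i=i^{-2}$, the fixed sample estimator $\hat H$ has $b\le\sum_ii^{-2}\ln(1+i^2/M)\lesssim M^{-1/2}$. The squares of the last two terms in~\eqref{eq.base} are $O(m^{-13/12})$ and $O(m^{-4/3})$. Its mean squared error is thus at most $\sigma^2(P)/m+o(1/m)$ uniformly on $\cM(\Lambda)$, although $V^*(\cM(\Lambda),n)=\infty$ for all $n$.
\end{remark}

\appendices

\section{Auxiliary lemmas}\label{app.aux}

\begin{lemma}[Markov's inequality and duality~\cite{DL}]\label{lem.markov}
A polynomial $R$ of degree at most $L$ satisfies $\max_{[0,1]}|R'|\le2L^2\max_{[0,1]}|R|$. If a continuous $g$ on a compact interval has uniform distance $E>0$ from such polynomials, there are probability measures $\nu_0,\nu_1$ on the interval with equal moments up to order $L$ and $\int g\,d(\nu_1-\nu_0)=2E$.
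\end{lemma}

\begin{lemma}[Hardy's inequality~\cite{HLP}]\label{lem.hardyineq}
For measurable $\psi\ge0$ and $q>1$,
\begin{align}
\int_0^\infty\Big(\frac1t\int_0^t\psi\Big)^qdt\le\Big(\frac q{q-1}\Big)^q\int_0^\infty\psi^q.
\end{align}
\end{lemma}

\begin{lemma}[Hoeffding decomposition]\label{lem.hoeffding}
Let $g$ be a polynomial of degree at most $m/2$ with $g(0)=0$. Then
\begin{align}
\UU_m[g]=\sum_ig(p_i)+\frac1m\sum_{t=1}^m\big(g'(p_{X_t})-\EE g'(p_{X_t})\big)+\mathcal R[g],\qquad
\EE\mathcal R[g]^2\le\sum_{s\ge2}\frac{(2/m)^s}{s!}\sum_ip_i^s\,g^{(s)}(p_i)^2.
\end{align}
\end{lemma}

\section{Proofs of main lemmas}\label{app.main}

\subsection{Proof of Lemma~\ref{lem.kernel}}

We have $\Phi(x^2)=U_{D-1}(x)^2/D^2$, where $U_{D-1}$ is the Chebyshev polynomial of the second kind. By its recurrence, the absolute values of its coefficients sum to at most $3^D$. Hence $\sum_l|C_l|\le3^{6D}\lesssim m^{1/16}$.

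Since $D^2d\asymp m\ln m$, we can choose $c_1$ so that $M\le D^2d/\pi^2$ for all $m\ge24$. Let $D\ge2$ and $y=\cos^2\theta$. In the identity
\begin{align}
\frac{D^2}{\sin^2(D\theta)}=\sum_{l=0}^{D-1}\frac1{\sin^2(\theta+l\pi/D)},
\end{align}
at least two of the angles lie within $\pi/D$ of $\pi\mathbb Z$. So some term with $l\ne0$ is at least $D^2/\pi^2$, and $1/\Phi(y)\ge1+D^2(1-y)/\pi^2$. As $(1-y)/y=(1-p)^{-d}-1\ge dp$, we obtain $y\Phi(y)\le(1+Mp)^{-1}$. This also holds for $D=1$, where $\Phi=1$. Markov's inequality in the variable $y$ gives $1-\kappa(p)\le18D^2(1-y)\le18D^2dp$. This proves~\eqref{eq.k1}.

The first part of~\eqref{eq.k2} follows from $\int_p^\infty dt/(t(1+Mt))=\ln(1+1/(Mp))\ge(1+Mp)^{-1}$. For the second part, use~\eqref{eq.k1} and $M\gtrsim1$. If $Mp\ge1$, both terms are $O((Mp)^{-3})$. If $Mp<1$, both equal $\ln(1/(Mp))+O(1)$. The first part of~\eqref{eq.k3} is immediate from~\eqref{eq.k1}, and integrating it against $dt/t$ gives the second.

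\subsection{Proof of Lemma~\ref{lem.noise}}

Let $3\le k\le m/8$ and $e_k(p)=(1-p)^k$. Since binomial probabilities are at most one,
\begin{align}\label{eq.ek}
|e_k^{(s)}(p)|=(k)_s(1-p)^{k-s}\le a!\,k^{s-a}p^{-a},\qquad0\le a\le s+1,\quad s\le k.
\end{align}
Here we used the probability of $a$ successes in $k-s+a$ trials. Derivatives of order above $k$ vanish.

Let $g$ be one of $\phi_k$, $pe_k$ and $kp^2e_k$. We claim that
\begin{align}\label{eq.gs}
|g^{(s)}(p)|\lesssim s^2a!\,k^{s-1-a}p^{-a},\qquad s\ge2,\quad0\le a\le s-1.
\end{align}
For the last two functions this follows from~\eqref{eq.ek} and Leibniz's rule. For the first, $\phi_k''=e_k'-\sum_{l=0}^{k-1}e_l$. The sum $\sum_{l<k}|e_l^{(s-2)}(p)|$ is at most $k^{s-1}$, and for $a\ge1$ it is also at most
\begin{align}
k^{s-1-a}\sum_{l\ge a-1}(l)_{a-1}(1-p)^{l-a+1}=(a-1)!\,k^{s-1-a}p^{-a}.
\end{align}
This proves~\eqref{eq.gs}.

Multiply the case $a=s-1$ of~\eqref{eq.gs} by the better of the cases $a=0$ and $a=1$. We get $p^sg^{(s)}(p)^2\lesssim s^4(s-1)!\,k^{s-2}(kp\wedge1)$. As $2k/m\le1/4$, Lemma~\ref{lem.hoeffding} gives
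\begin{align}\label{eq.R}
\EE\mathcal R[g]^2\lesssim m^{-2}\sum_i(mp_i\wedge1)=m^{-1/4}\tau^2.
\end{align}

The exponents $k=ld$ in $\kappa$ satisfy $m/\ln m\lesssim k\le m/8$. For $g=pe_k$ and $g=kp^2e_k$ we have $|g'(p)|\lesssim1\wedge(kp)^{-1}$, so the linear term in Lemma~\ref{lem.hoeffding} has variance $O(m^{-1/4}\tau^2\ln m)$. Sum over $l$ with the coefficients $C_l$, respectively $C_lM/(ld)$. Clipping can only reduce the errors, so
\begin{align}
\|\hat u-u\|_2+\|\hat v-v\|_2\lesssim m^{1/16}m^{-1/8}\tau\ln^3m\lesssim\tau.
\end{align}

Likewise~\eqref{eq.R} gives $\|\mathcal R[\tilde f]\|_2\lesssim\tau$. Since $\tilde f'(p)=-\ln p-1-r(p)+\kappa(p)$, the bound~\eqref{eq.base} follows from~\eqref{eq.k2}. In $\Delta_j$ the logarithms cancel. Its linear term is the centered average over block $j$ of $(\tilde f_j'-\tilde f_{j-1}')(p_{X_t})$, and $|\tilde f_j'-\tilde f_{j-1}'|\lesssim\omega_j$ by~\eqref{eq.k3}. The variance of this term is at most a constant times $m_j^{-1}\sum_ip_i\omega_j(p_i)\lesssim\tau_j^2$. The three remainders have norm $O(\tau_j)$, because $\tau_{j-1}\lesssim\tau_j$.

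\subsection{Proof of Lemma~\ref{lem.telescope}}

Put $Z_j=\one\{\xi\le Q_j\}/Q_j$, so that $\EE[Z_j\mid X_1,X_2,\ldots]=1$. Since $\sum_j\omega_j(p)\lesssim\ln(e/p)$, we have
\begin{align}\label{eq.sumomega}
\sum_j\sum_ip_i\,\omega_j(p_i)\lesssim1+H(P).
\end{align}
For $j\ge1$, $\EE\Delta_j=b_{j-1}-b_j$. By~\eqref{eq.k3}, \eqref{eq.sumomega} and Lemma~\ref{lem.noise}, $\sum_j\EE|\Delta_j|<\infty$. Thus $\EE|T|<\infty$, and $\EE T=\lim_j(H(P)-b_j+\EE\hat a_j)$. As $pr_j(p)\le f(p)$ and $r_j(p)\to0$, dominated convergence gives $b_j\to0$. So $T$ is unbiased.

Almost surely $Z_j=0$ for large $j$, and summation by parts gives
\begin{align}
T-H(P)=\sum_{j\ge0}\Big[Z_j(\Delta_j-\EE\Delta_j)+(b_j-\hat a_j)(Z_{j+1}-Z_j)\Big].
\end{align}
Reveal block $0$, then $Z_1$, then block $1$, then $Z_2$, and so on. The summands are martingale differences for this filtration, hence orthogonal. Given the data, $Z_j^2$ has mean $1/Q_j$, and $(Z_{j+1}-Z_j)^2$ has mean $1/Q_{j+1}-1/Q_j$. Also $Q_j$ is independent of block $j$. Fatou's lemma now gives~\eqref{eq.var}.

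\subsection{Proof of Lemma~\ref{lem.weights}}

By definition,
\begin{align}
w_j=2^{-j/16}+\frac1{M_j}\sum_i\sum_{l\le j}(M_lp_i)^2\kappa_l(p_i),\qquad
M_j\gamma_j=2^{-j/16}+\frac1{M_j}\sum_i\big(1\wedge(M_jp_i)^2\big).
\end{align}
By~\eqref{eq.k1}, the sum over $l$ is $O(1\wedge(M_jp_i)^2)$. For the reverse bound, choose a universal $c>0$ such that $\kappa(p)\ge1/2$ when $Mp\le c$. If $M_0p_i\le c$, the last $l\le j$ with $M_lp_i\le c$ contributes at least a constant times $1\wedge(M_jp_i)^2$. There are at most $M_0/c$ other symbols, and they contribute $O(M_0/M_j)=O(2^{-j})$ to $M_j\gamma_j$. Hence $w_j\asymp M_j\gamma_j$, and in particular $w_j\asymp w_{j-1}$. Moreover
\begin{align}
\sum_jM_j\gamma_j\lesssim1+\sum_ip_i\sum_j\big(M_jp_i\wedge(M_jp_i)^{-1}\big)\lesssim1.
\end{align}

For $l\le j$ we have $\tau_l\le2^{7(j-l)/8}\tau_j$. So $\|\hat w_j-w_j\|_2\lesssim\sum_{l\le j}2^{l-j}\tau_l\lesssim\tau_j$. The function $a(u,w)=u\ln(1+u/w)$ satisfies, for $u\in[0,1]$,
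\begin{align}
0\le\partial_ua\le1+\ln(1+1/w),\qquad|\partial_wa|\le u/w.
\end{align}
On $w\ge2^{-j/16}$ this gives $\|\hat a_j-a_j\|_2\lesssim2^{j/16}\tau_j$. Together with $w_j\asymp w_{j-1}$ it also gives $|a_j-a_{j-1}|\lesssim j|u_j-u_{j-1}|+u_j$ for $j\ge1$.

Let $H(P)<\infty$. Since $\kappa\le\omega$, \eqref{eq.sumomega} gives $\sum_ju_j<\infty$. By~\eqref{eq.k3}, $\sum_jj|u_j-u_{j-1}|\lesssim\sum_ip_i\ln(e/p_i)<\infty$. So $a_j$ has finite total variation. Its limit is zero, because $0\le a_j\lesssim(j+1)u_j$ and $\liminf_jju_j=0$.

\subsection{Proof of Lemma~\ref{lem.hardy}}

We drop the index $j$. Put
\begin{align}
b'=\sum_ip_i\kappa(p_i)\ln\Big(1+\frac1{Mp_i}\Big),\qquad A=\sum_i\sqrt{p_i}\,\omega(p_i).
\end{align}
If $u=0$, then $b'=a=0$. Otherwise apply Jensen's inequality to the convex function $\ln(1+1/t)$ with weights $p_i\kappa(p_i)/u$. Since $w\ge v$, it gives $b'\ge u\ln(1+u/v)\ge a$. So both $a$ and $b$ lie between $0$ and $\sum_ip_i\ln(1+1/(Mp_i))\le\ln(1+S/M)$. This proves $|b-a|\le\ln(1+S/M)$.

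By~\eqref{eq.k2} and H\"older's inequality,
\begin{align}
|b-b'|\lesssim\sum_ip_i\,\omega(p_i)\le\gamma^{1/3}A^{2/3}.
\end{align}
For $s,t>0$ we have $\ln\frac{1+s}{1+t}\le\ln\max\{1,s/t\}\le3(s/t)^{1/3}$. H\"older's inequality also gives $\sum_ip_i^{2/3}\kappa(p_i)\le u^{1/3}A^{2/3}$. Hence, for $u>0$,
\begin{align}
0\le b'-a\le3\Big(\frac w{Mu}\Big)^{1/3}\sum_ip_i^{2/3}\kappa(p_i)\le3\Big(\frac wM\Big)^{1/3}A^{2/3}.
\end{align}
With Lemma~\ref{lem.weights} we conclude that $|b-a|\le C\gamma^{1/3}A^{2/3}$.

Let $\psi$ be the nonincreasing step function on $(0,\infty)$ that takes the value $p_i^{-3/2}$ on an interval of length $p_i^2$, for each atom $i$, and vanishes afterwards. It does not depend on $j$, and $\int\psi^{4/3}\le S$. The number $A$ is the integral of $\psi$ over a set of measure $\sum_ip_i^2\omega(p_i)\le\gamma$, so $A\le\int_0^\gamma\psi$. We may therefore take $\Gamma(t)=Ct^{1/3}(\int_0^t\psi)^{2/3}$. By Lemma~\ref{lem.hardyineq} with $q=4/3$,
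\begin{align}
\int_0^\infty\frac{\Gamma(t)^2}{t^2}\,dt=C^2\int_0^\infty\Big(\frac1t\int_0^t\psi\Big)^{4/3}dt\lesssim S.
\end{align}

\subsection{Proof of Lemma~\ref{lem.twopriors}}

By unbiasedness, the left side equals $|\EE_1(T-g)-\EE_0(T-g)|$. The variable $W=(T-g)\one\{\zeta\le t\}$ is a function of $\xi$ and the processes on $[0,t]$. Let $\PP_0,\PP_1$ be the two laws of these data. Then
\begin{align}
|\EE_1W-\EE_0W|\le\int|W|\,|d\PP_1-d\PP_0|\le\big(2\theta\,(\EE_0W^2+\EE_1W^2)\big)^{1/2}.
\end{align}
Adding the contributions of $\{\zeta>t\}$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem.priors}}

We follow the construction of~\cite{WY}. Let $L=\lceil20\ln K\rceil$ and $\eta=1/(8L^2)$. Suppose a polynomial $G$ of degree at most $L$ approximates $\ln y$ within $E$ on $[\eta,1]$. Then $R(y)=G(y)-G(y/2)-\ln2$ is bounded by $2E$ on $[2\eta,1]$. Markov's inequality gives $\max_{[0,1]}|R|\le2E+\frac12\max_{[0,1]}|R|$. As $|R(0)|=\ln2$, we get $E\ge(\ln2)/4>1/6$.

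Apply Lemma~\ref{lem.markov}, and replace $\nu_1$ by a suitable mixture of $\nu_0$ and $\nu_1$. This gives probability measures on $[\eta,1]$ with equal moments up to order $L$ and $\int\ln(1/y)\,d(\nu_1-\nu_0)=1/3$.

Draw $y\sim\nu_h$. Put $x_1=zy/\eta$ with probability $\eta/y$, and $x_1=0$ otherwise. The first $L$ moments of $x_1$ do not depend on $h$, and
\begin{align}
\EE_hx_1=z,\qquad\EE_1f(x_1)-\EE_0f(x_1)=z/3.
\end{align}
Nonzero values of $x_1$ lie in $[z,8L^2z]\subset[0,1]$, so $0\le f(x_1)\le4x_1\ln K$. Let $x$ consist of $K$ independent copies of $x_1$, and put $F_0=K\EE_0f(x_1)\le4\ln K$. By Hoeffding's inequality, the first property fails with probability at most $4\exp(-c\sqrt K/\ln^6K)$ for a universal $c>0$. Let $\pi_h$ be the law of $x$ conditioned on that property.

At time $t=c_2/(z\ln K)$ we have $tx_1\le8L^2zt\le L/(2e^2)$. Expand the Poisson probabilities in powers of $tx_1$. Before conditioning, the two laws of one count are at $\ell_1$ distance at most
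\begin{align}
\sum_{s>L}\frac{(L/e^2)^s}{s!}\le\sum_{s>L}e^{-s}\le K^{-20}.
\end{align}
Given the counts, the law of the processes on $[0,t]$ does not depend on $x$. Summing over the $K$ coordinates and adding the two conditioning errors proves the second property.

\subsection{Proof of Lemma~\ref{lem.tail}}

Apply Lemma~\ref{lem.priors} with $K=S-1$ and $z=c_2/(2m\ln K)$, which is admissible for large $S$. The observation time is $2m$, and $\mu\asymp\delta$. By~\eqref{eq.Hx}, with $g=F_0/(1+\mu)+\ln(1+\mu)$, we have almost surely under $\pi_h$
\begin{align}
H(P_x)=g+\frac{h\mu}{3(1+\mu)}+O(\mu K^{-1/4}\ln K).
\end{align}
Thus the two prior means of the entropy differ by at least $\mu/7$, and $\EE_h(T-g)^2\lesssim V+\delta^2$.

Let $q=\sup_{P\in\cM_S}\PP_P(N>m)$. The total arrival rate is at least one, so fewer than $m$ arrivals occur by time $2m$ with probability at most $e^{-m/4}$. Hence $\PP_h(\zeta>2m)\le q+e^{-m/4}$. Lemma~\ref{lem.twopriors} and the Cauchy--Schwarz inequality give
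\begin{align}
\frac{\delta^2}{V+\delta^2}\lesssim q+e^{-m/4}+K^{-10}.
\end{align}
For large $S$ the left side is at least $S^{-5}$, so the last two terms can be absorbed.

\begin{thebibliography}{99}
\bibitem{Paninski} L.~Paninski, ``Estimation of entropy and mutual information,'' \emph{Neural Comput.}, vol.~15, pp.~1191--1253, 2003.
\bibitem{VV} G.~Valiant and P.~Valiant, ``Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs,'' in \emph{Proc. STOC}, 2011.
\bibitem{WY} Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~3702--3720, 2016.
\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman, ``Minimax estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~2835--2885, 2015.
\bibitem{JH} J.~Jiao and Y.~Han, ``Bias correction with jackknife, bootstrap, and Taylor series,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1709.06183.
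\bibitem{MS} S.~Montgomery-Smith and T.~Sch\"urmann, ``Unbiased estimators for entropy and class number,'' arXiv:1410.5002, 2014.
\bibitem{KFW} D.~Kimpara, R.~Frongillo, and B.~Waggoner, ``Proper losses for discrete generative models,'' in \emph{Proc. ICML}, 2023.
\bibitem{McLeish} D.~McLeish, ``A general method for debiasing a Monte Carlo estimator,'' \emph{Monte Carlo Methods Appl.}, vol.~17, pp.~301--315, 2011.
\bibitem{RG} C.-H.~Rhee and P.~W.~Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol.~63, pp.~1026--1043, 2015.
\bibitem{BGP} J.~H.~Blanchet, P.~W.~Glynn, and Y.~Pei, ``Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications,'' arXiv:1904.09929, 2019.
\bibitem{Quenouille} M.~H.~Quenouille, ``Approximate tests of correlation in time-series,'' \emph{J. Roy. Statist. Soc. B}, vol.~11, pp.~68--84, 1949.
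\bibitem{Vihola} M.~Vihola, ``Unbiased estimators and multilevel Monte Carlo,'' \emph{Oper. Res.}, vol.~66, pp.~448--462, 2018.
\bibitem{Lyne} A.-M.~Lyne, M.~Girolami, Y.~Atchad\'e, H.~Strathmann, and D.~Simpson, ``On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods,'' \emph{Statist. Sci.}, vol.~30, pp.~443--467, 2015.
\bibitem{Zhang} Z.~Zhang, ``Entropy estimation in Turing's perspective,'' \emph{Neural Comput.}, vol.~24, pp.~1368--1389, 2012.
\bibitem{HO} Y.~Hao and A.~Orlitsky, ``Data amplification: Instance-optimal property estimation,'' in \emph{Proc. ICML}, 2020.
\bibitem{Stream} ``Optimal sample complexity for streaming entropy estimation,'' arXiv:2612.32352, 2026.
\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952.
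\end{thebibliography}
\end{document}
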